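\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bsm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\trans}{^{\rm T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
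\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{\bf Heterogeneity Pursuit without Clustering:\\ Optimal Rates from Eight Reads per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central question in covariate-adjusted clustering of microbiome data is whether a covariate has no effect, the same effect in all latent communities, or different effects across them. Available guarantees answer it by estimating the clusters, and so they need a bound on the number of clusters and an identifiable mixture. We show that neither is necessary. In Dirichlet-multinomial mixture regression with continuous covariates and a shared unknown dispersion, homogeneity of an effect is equivalent to a system of moment identities that involves eight reads per sample and is linear in the effect. Least squares and a one-dimensional search then classify the covariates consistently in every finite mixture, including non-identifiable ones. Under a gap condition on the slopes, the same procedure estimates homogeneous effects at rate $n^{-1/2}$ and detects heterogeneity of size $n^{-1/4}$, uniformly over any number of clusters or a continuum of them. Both rates are optimal, even with two clusters and unlimited sequencing depth. We also show that the uniform rates can fail without the gap condition or the shared dispersion.

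\medskip
\noindent Keywords: Count data; Heterogeneity; Identifiability; Minimax rate; Random coefficients.
\end{abstract}

\section{Introduction}

Microbiome cohorts are commonly described through latent communities, for which the Dirichlet-multinomial mixture of \citet{holmes} is a standard model. Host characteristics also shape the microbial profile, and they need not act alike in every community. \citet{liu} therefore proposed Dirichlet-multinomial mixture regression (DMMR), in which the mean composition of each cluster depends on covariates through a centered log-ratio (clr) link. A main goal of their analysis is to label each covariate as null, homogeneous or heterogeneous. This task is known as \textit{heterogeneity pursuit} \citep{li22}.

Earlier work on such questions follows two lines. The first fits a finite mixture and compares its components \citep{li22,gan}. For DMMR, \citet{liu} obtained a root-$n$ consistent local optimizer that recovers the zero effects, assuming a known number of clusters $K$, identifiability, and nonsingular Fisher information. For general mixture regressions, \citet{khalili} proved feature selection consistency when only a fixed upper bound on $K$ is known. They require strong identifiability, and the sufficient condition they use for binomial responses asks for $3K-1$ trials \citep{do}. The classical condition for multinomial mixtures, $2K-1$ trials, also grows with $K$ \citep{grun}.

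The second line leaves the law of the coefficients unspecified. \citet{breunig} tested whether a random coefficient is degenerate by means of sieve estimates of characteristic functions. \citet{lzb} estimated the regression function of an arbitrary logistic mixture and studied its identifiability when the mixing law is finite. The mixing law itself is hard to learn: in the mixed logit model, its distribution function and quantiles are only irregularly identified \citep{escanciano}.

These results leave open whether heterogeneity pursuit can be trusted when the clusters cannot. The question matters in practice. Dirichlet-multinomial mixtures are not identifiable in general \citep{nguyen}, and it is disputed whether microbial communities form discrete types or continuous gradients \citep{knights}.

In this work, we show that the labels of the covariates can be learned without learning the clusters. For continuous covariates and a shared unknown dispersion, we construct moment identities that hold exactly when a covariate has a given common effect. They use eight reads per sample, whatever the numbers of clusters and taxa. The resulting procedure is consistent for every finite mixture, with no identifiability or information condition. Our main inequality states that, under a gap condition, the violation of the identities bounds the variance of the effect across the population, with a constant that does not depend on the number of clusters. It follows that heterogeneity pursuit has the same minimax rates over arbitrary mixing laws as over mixtures of two clusters.

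Several ingredients have precedents. Removing a nonparametric mixing law by moment restrictions is the idea of functional differencing \citep{bonhomme}. We integrate derivatives of regression functions by parts as in \citet{powell}, and combine conditional restrictions as in \citet{bierens}. That heterogeneity appears at second order, which leads to the scale $n^{-1/4}$, is classical \citep{chesher,chen}. Our proof examines covariate values far from the data, as in identification at infinity \citep{chamberlain}. Such arguments usually give slow rates. Here the extrapolation is needed only to a fixed relative accuracy, so it costs a constant factor.

Section~\ref{s:model} introduces the model and the identities. Section~\ref{s:theory} gives the procedure and the main theorems. Section~\ref{s:limits} examines the assumptions, and Section~\ref{s:discuss} concludes. All proofs are in the Supplement.

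\section{Moment Framework for Mixture Regression}\label{s:model}

\subsection{Overview of the Model}

There are $p\ge2$ taxa and $q\ge1$ covariates. Let $\cH=\{\ba\in\real^p:\1\trans\ba=0\}$. Each subject has latent coefficients $U=(\bbeta_0,\bB)$, where $\bbeta_0$ and the rows $\bb_1,\dots,\bb_q$ of the $q\times p$ matrix $\bB$ lie in $\cH$. The clr link gives the mean composition
$$
\balpha(\bx)=\balpha(\bx;U)=\mathrm{softmax}(\bbeta_0+\bB\trans\bx).
$$
Given the covariates $\bx$ and the read depth $M$, the counts $\bsm$ are generated by
\begin{equation}\label{eq:model}
U\sim G,\qquad \bp\mid U\sim\mathrm{Dirichlet}\{\balpha(\bx;U)/\theta\},\qquad \bsm\mid\bp\sim\mathrm{Multinomial}(M,\bp).
\end{equation}
The mixing law $G$ does not depend on $(\bx,M)$. For $\theta=0$ we set $\bp=\balpha(\bx;U)$, which gives mixtures of multinomial logistic regressions. When $G$ has $K$ atoms, \eqref{eq:model} is the DMMR model with a shared dispersion. This is the version simulated by \citet{liu}, and the three dispersions reported in their application are also equal.

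\begin{assumption}\label{a:design}
We observe $n$ independent copies of $(\bx,M,\bsm)$ with $M\ge8$. The dispersion $\theta$ is unknown and lies in a known interval $[0,\bar\theta]$. For some $\eta>0$, $\Pr(\bx\in A)\ge\eta\,\mathrm{vol}(A)$ for all measurable $A\subset\cX=[-1,1]^q$.
\end{assumption}

The covariate distribution is otherwise unknown, and any small box can be rescaled to $\cX$. Discrete covariates can be adjusted for by working within a stratum, where their effects are absorbed into $\bbeta_0$.

Put $\sigma_l^2=\E_G\|\bb_l-\E_G\bb_l\|^2$. Covariate $l$ is \textit{heterogeneous} if $\sigma_l>0$. Otherwise $\bb_l$ equals a fixed vector $\bbeta$ almost surely, and the covariate is \textit{null} if $\bbeta=\0$ and \textit{homogeneous} if $\bbeta\ne\0$.

Let $\cG(R)$ be the set of all laws on $\{\|U\|_F\le R\}$. For $\kappa>0$, let $\cG(R,\kappa)$ consist of those that satisfy the following \textit{gap condition}:
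\begin{quote}
There is a unit vector $\bv\in\real^q$ such that, $G$-almost surely, the largest entry of $\bB\trans\bv$ exceeds every other entry by at least $\kappa$.
\end{quote}
The direction $\bv$ is unknown, and the taxon with the largest entry may vary from cluster to cluster. Lebesgue-almost every finite mixture lies in some $\cG(R,\kappa)$. So does every compactly supported $G$ under which one covariate has a homogeneous effect with a unique largest or smallest entry.

The gap condition does not make $G$ identifiable. Take $p=3$, $q=1$ and $\balpha(x)\propto(e^x,w,1-w)$ with random $w\in[1/3,2/3]$. The count probabilities are polynomials of degree at most $M$ in $w$, so they determine only $M$ moments of $w$.

\subsection{Moment Identities for the ``clr'' Link}

Let $\cP_d$ be the polynomial functions of degree at most $d$ on the closed simplex. For $\ba\in\real^p$, define
$$
V_{\ba}f(\balpha)=\sum_{j=1}^p\alpha_j(a_j-\ba\trans\balpha)\,\partial_jf(\balpha).
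$$
This is the derivative of $f\circ\mathrm{softmax}$ in the direction $\ba$. The operators $V_{\ba}$ therefore commute, are linear in $\ba$, and satisfy $\partial_l\{f(\balpha(\bx))\}=V_{\bb_l}f(\balpha(\bx))$, where $\partial_l=\partial/\partial x_l$. They map $\cP_d$ into $\cP_{d+1}$.

Next let $T_\theta f(\balpha)=\E f(\bp)$ for $\bp\sim\mathrm{Dirichlet}(\balpha/\theta)$. On monomials,
\begin{equation}\label{eq:T}
T_\theta\,\balpha^{r}=\frac{\prod_{j=1}^p\prod_{i=0}^{r_j-1}(\alpha_j+i\theta)}{\prod_{i=0}^{|r|-1}(1+i\theta)}.
\end{equation}
In the monomials of $\alpha_1,\dots,\alpha_{p-1}$ this operator is triangular with positive diagonal. Hence it is invertible on each $\cP_d$, and $T_\theta^{\pm1}$ are rational in $\theta$ with no pole on $[0,\infty)$.

Every $F\in\cP_8$ can be written uniquely as $\sum_{|r|=8}F_r\balpha^r$. With $(m)_k$ denoting the falling factorial, put $\widehat F(\bsm)=\sum_rF_r\prod_j(m_j)_{r_j}/(M)_8$. This statistic is bounded and has mean $F(\bp)$ given $\bp$, so
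$$
\mu_F(\bx):=\E\{\widehat F(\bsm)\mid\bx\}=\E_G\,T_\theta F(\balpha(\bx))
$$
is an observable regression function. Fix a covariate $l$. For a candidate dispersion $\vartheta\in[0,\bar\theta]$ and a candidate common effect $\bgamma\in\cH$, define the residuals
\begin{equation}\label{eq:rho}
\rho_f(\bx;\vartheta,\bgamma)=\partial_l\,\mu_{T_\vartheta^{-1}f}(\bx)-\mu_{T_\vartheta^{-1}V_{\bgamma}f}(\bx),\qquad f\in\cP_7.
\end{equation}
At $\vartheta=\theta$, the residual equals $\E_GV_{\bb_l-\bgamma}f(\balpha(\bx))$. It vanishes if $\bb_l=\bgamma$ almost surely, whatever the law of the remaining coefficients.

\subsection{A Criterion for Heterogeneity Pursuit}

Let $\phi(\bx)=\prod_j(1-x_j^2)$, and define a norm on $L^1(\cX)$ by
$$
\|g\|_*^2=\iint_{\cX\times\cX}\phi(\bx)\phi(\bx')e^{\bx\trans\bx'}g(\bx)g(\bx')\,d\bx\,d\bx'
=\sum_{k\in\mathbb N_0^q}\frac1{k!}\Big(\int_{\cX}\phi\,\bx^kg\Big)^2.
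$$
With $f$ running over a fixed basis of $\cP_7$, our criterion is
\begin{equation}\label{eq:L}
L_l(\vartheta,\bgamma)=\Big\{\sum_f\|\rho_f(\cdot\,;\vartheta,\bgamma)\|_*^2\Big\}^{1/2}.
\end{equation}

We have seen that a common effect makes $L_l$ vanish. The difficulty is the converse, because the contributions of different clusters could cancel and a wrong $\vartheta$ could conceal what remains. The key test function is half the Gini--Simpson diversity,
$$
h(\balpha)=\sum_{i<j}\alpha_i\alpha_j=(1-\|\balpha\|^2)/2.
$$
At $\vartheta=\theta$ we have $\partial_l\rho_h-\rho_{V_{\bgamma}h}=\E_GV_{\bb_l-\bgamma}^2h$. Near each vertex of the simplex, $h$ is strictly convex in the clr coordinates. Far out in the direction $\bv$, every cluster is near some vertex, and so no cancellation is possible there. The test functions of higher degree serve to rule out a wrong dispersion.

\section{Computation \& Theoretical Guarantee}\label{s:theory}

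The procedure has three steps and one threshold $\lambda>0$.
\begin{enumerate}
\item Using the samples with $\bx_i\in\cX$, regress $\widehat F(\bsm_i)$ by least squares on the polynomials of degree at most $J=\lceil(\log n)^2\rceil$ in each coordinate. Call the fit $\widehat\mu_F$. Substituting these fits in \eqref{eq:rho} and \eqref{eq:L} gives $\widehat L_l$.
\item Let $(\widehat\vartheta_l,\widehat\bgamma_l)$ minimize $\widehat L_l$ over $[0,\bar\theta]\times\cH$.
\item Declare covariate $l$ heterogeneous if $\widehat L_l(\widehat\vartheta_l,\widehat\bgamma_l)>\lambda$. Otherwise declare it null if $\|\widehat\bgamma_l\|\le\lambda$, and homogeneous if not.
\end{enumerate}
For fixed $\vartheta$, $\widehat L_l^2$ is a convex quadratic in $\bgamma$, so Step 2 reduces to a search over one scalar. The fits and the minimizer exist on the events used in the proofs, and may be defined arbitrarily elsewhere. The procedure does not use $K$, $R$, $\kappa$ or $\bv$.

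\begin{theorem}[Stability]\label{thm:stable}
There is a constant $C=C(p,q,R,\kappa,\bar\theta)$ such that, for all $G\in\cG(R,\kappa)$, all $\theta,\vartheta\in[0,\bar\theta]$, all $\bgamma\in\cH$ and all $l$,
\begin{equation}\label{eq:main}
\E_G\|\bb_l-\bgamma\|^2+|\theta-\vartheta|\,\|\bgamma\|^2\le C(1+\|\bgamma\|)\,L_l(\vartheta,\bgamma).
\end{equation}
If $\bb_l=\bbeta$ almost surely, then $L_l(\theta,\bbeta)=0$ and
\begin{equation}\label{eq:linear}
\|\bgamma-\bbeta\|+|\theta-\vartheta|\,\|\bbeta\|\le C\,L_l(\vartheta,\bgamma).
\end{equation}
\end{theorem}

\begin{theorem}[Uniform Estimation and Selection]\label{thm:upper}
Under Assumption~\ref{a:design}, there is a constant $C=C(p,q,R,\kappa,\bar\theta,\eta)$ with the following property. For every $G\in\cG(R,\kappa)$ and $\lambda>0$, with probability at least $1-C/(n\lambda^2)-C/\sqrt n$, both statements below hold for all $l$.
\begin{itemize}
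\item[(a)] If $\sigma_l^2\ge C\lambda$, then covariate $l$ is declared heterogeneous.
\item[(b)] If $\bb_l=\bbeta$ almost surely, then covariate $l$ is not declared heterogeneous, and $\|\widehat\bgamma_l-\bbeta\|\le\lambda$. In particular, it is labeled correctly if $\bbeta=\0$ or $\|\bbeta\|>2\lambda$.
\end{itemize}
\end{theorem}

Taking $\lambda$ to be a large multiple of $n^{-1/2}$ gives the rate $n^{-1/2}$ for common effects and the rate $n^{-1/4}$ for $\sigma_l$, with no logarithmic factors. The bound does not involve the number of clusters, their weights or their separation. Neither rate can be improved.

\begin{theorem}[Optimality]\label{thm:lower}
Let $R\ge3\kappa$, let $\theta>0$ be known, and let $\bx$ be uniform on $\cX$. Suppose that the compositions $\bp_i$ themselves are observed, and that $G\in\cG(R,\kappa)$ has at most two atoms. There is $c>0$ such that, for every $n$:
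\begin{itemize}
\item[(a)] for any test of $\sigma_l=0$ against $\sigma_l\ge cn^{-1/4}$, the two worst-case error probabilities sum to at least $1/2$;
\item[(b)] any estimator of a homogeneous effect errs by at least $cn^{-1/2}$ with probability at least $1/4$ for some $G$.
\end{itemize}
\end{theorem}

For a fixed finite mixture, the gap condition is not needed.

\begin{theorem}[Consistency for Every Finite Mixture]\label{thm:finite}
Let Assumption~\ref{a:design} hold, and let $G$ be any law with finitely many atoms. Then $L_l(\vartheta,\bgamma)=0$ for some $\vartheta$ if and only if $\bb_l=\bgamma$ almost surely. Hence eight reads identify the label of every covariate and every common effect. If $\lambda\to0$ and $\sqrt n\lambda\to\infty$, all covariates are labeled correctly with probability tending to one. Moreover, $\widehat\bgamma_l-\bbeta=O_p(n^{-1/2})$ whenever $\bb_l=\bbeta$ almost surely.
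\end{theorem}

\section{Role of the Assumptions}\label{s:limits}

Theorem~\ref{thm:upper} assumes a gap, a shared dispersion and continuous covariates. None of the three can simply be removed. In the next two propositions, $q=1$, $x$ is uniform on $[-1,1]$, and the depth $M$ is fixed but arbitrary.

\begin{proposition}[No Gap]\label{prop:gap}
For every $\epsilon>0$ there are $R$ and finite mixtures $G_0,G_n\in\cG(R)$ with the following properties. The covariate is null under $G_0$, it has $\sigma_1=n^{-\epsilon}$ under $G_n$, and the total variation distance between the two laws of the $n$ observations tends to zero.
\end{proposition}

\begin{proposition}[Cluster-Specific Dispersions]\label{prop:disp}
Let $p=2$ and $\bar\theta>0$, and write $\mathrm{logit}\,\alpha_1=a+bx$. Allow $(a,\theta)$ to have an arbitrary joint law on $[-1,1]\times[\bar\theta/2,\bar\theta]$. For every $z>0$ and all large $n$, there are three finite mixtures whose slopes are, respectively,
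$$
b=1,\qquad b=1+zn^{-1/2},\qquad b=1\pm zn^{-1/4}\ \text{with equal probabilities},
$$
and whose laws for $n$ observations are within total variation distance $0.1$ of one another.
\end{proposition}

Thus both rates fail with unrestricted dispersions, already for two taxa and although the gap condition holds. Replication removes this obstacle. If each subject supplies eight conditionally independent draws of $\bp$, then one read from each follows \eqref{eq:model} with $\theta=0$, whatever the dispersions are.

Finally, the label of a binary covariate is not identified at any depth, because of label switching between its two levels \citep[cf.][]{hennig}. Take two clusters with equal weights, equal slopes for the continuous covariates, and intercepts $\bbeta_0\ne\bbeta_0'$. A null binary covariate gives the same distribution as one with effects $\bbeta_0'-\bbeta_0$ and $\bbeta_0-\bbeta_0'$. Conclusions about indicator variables, such as the three heterogeneous effects reported by \citet{liu}, therefore need further assumptions on the mixture.

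\section{Discussion}\label{s:discuss}

We have shown that heterogeneity pursuit for continuous covariates does not depend on recovering the latent communities. It remains well posed, with unchanged minimax rates, when the communities are not identifiable or form a continuum. This complements likelihood-based DMMR, which is still needed to describe the clusters and assign subjects to them.

The results concern rates in $n$ for fixed $p$ and $q$. The constant in Theorem~\ref{thm:stable} comes from a nonconstructive approximation and may be large. The number of moment identities grows like $p^7$, and we have not studied numerical performance. We also do not claim that eight is the smallest sufficient depth. A data-driven threshold, efficient weighting of the identities, and the optimal rates under cluster-specific dispersions remain open.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
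\setcounter{equation}{0}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Additional Details on the Moment Identities}

Fix $l$ and write $\bb=\bb_l$, $L=L_l$, $\bdelta=\bb-\bgamma$ and $\tau=\theta-\vartheta$. Each finite-dimensional space of polynomials carries a fixed norm. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $p,q,R,\kappa,\bar\theta$, and also on $\eta$ in probability bounds.

\subsection{Basic Properties}

On $\cP_8$, put
$$
S=T_\theta T_\vartheta^{-1}=I+\tau N,\qquad N=\frac{T_\theta-T_\vartheta}{\theta-\vartheta}\,T_\vartheta^{-1},\qquad\text{and let}\quad P_r=\prod_{i=1}^r\frac{1+i\vartheta}{1+i\theta}.
$$
The operator $N$ extends continuously to $\tau=0$, so $S$ and $N$ are bounded on $[0,\bar\theta]^2$. By \eqref{eq:T}, $T_\theta$ commutes with restriction to any face of the simplex, and it acts on a polynomial in a single $\alpha_j$ as it does when $p=2$. The same then holds for $S$ and $N$. The operator $V_{\ba}$ also commutes with restriction to a face, where it depends only on the differences between the entries of $\ba$ indexed by that face.

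From \eqref{eq:rho},
\begin{align}
\rho_f&=\E_G\,r^{(1)}_f(\balpha(\bx)), & r^{(1)}_f&=V_{\bb}Sf-SV_{\bgamma}f,\label{eq:r1}\\
\partial_l\rho_f-\rho_{V_{\bgamma}f}&=\E_G\,r^{(2)}_f(\balpha(\bx)), & r^{(2)}_f&=V_{\bb}^2Sf-2V_{\bb}SV_{\bgamma}f+SV_{\bgamma}^2f,\label{eq:r2}
\end{align}
for $f\in\cP_7$ and $f\in\cP_6$, respectively. For every polynomial $Q$ in $\bx$, the definition of $L$ gives
\begin{equation}\label{eq:weak}
\Big|\int_{\cX}\phi\,Q\,\rho_f\Big|\le C_Q\|f\|\,L(\vartheta,\bgamma).
\end{equation}

Write $\Cov_{\balpha}(\ba,\bb)=\sum_{i<j}\alpha_i\alpha_j(a_i-a_j)(b_i-b_j)$, which equals $V_{\bb}(\ba\trans\balpha)$, and $\Var_{\balpha}(\ba)=\Cov_{\balpha}(\ba,\ba)$. The operator $S$ fixes linear functions and multiplies $\alpha_i\alpha_j$, $i\ne j$, by $P_1$. Therefore
\begin{equation}\label{eq:cov}
\rho_{\ba\trans\balpha}=\E_G\Cov_{\balpha(\bx)}(\ba,\bb-P_1\bgamma).
\end{equation}
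For $G\in\cG(R)$, $\bx\in\cX$ and $\ba\in\cH$, we have $\Var_{\balpha(\bx)}(\ba)\ge c\|\ba\|^2$. Apply \eqref{eq:weak} with $Q=1$, first to $\ba=\bgamma$ and then to $\ba=\bbeta-P_1\bgamma$. Without using the gap condition, we obtain
\begin{align}
L(\vartheta,\bgamma)&\ge c\|\bgamma\|-C,\label{eq:coercive}\\
\|\bgamma-\bbeta/P_1\|+L(\vartheta,\bbeta/P_1)&\le C\,L(\vartheta,\bgamma)\qquad\text{if }\bb=\bbeta\text{ almost surely}.\label{eq:scale}
\end{align}
The bound on the second term in \eqref{eq:scale} follows from the bound on the first, since $L$ is Lipschitz in $\bgamma$.

For $\|U\|_F\le R$, the map $\bx\mapsto\balpha(\bx;U)$ is holomorphic and uniformly bounded on $\{\|\mathrm{Im}\,\bx\|<\pi/(4R)\}$, because there all terms of the softmax denominator have argument in $(-\pi/4,\pi/4)$. In particular, $\mu_F$ and $\rho_f$ extend to real analytic functions on $\real^q$.

\subsection{Two Taxa}

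For $p=2$, write $u=\alpha_2$, $h=u(1-u)$, $y=1-2u$ and $D=h\,d/du$. Note that $(Df)'(0)=f'(0)$. Define
$$
\omega(f)=(Sf)'(0),\qquad\nu(f)=(Nf)'(0),\qquad\text{so that}\quad\omega(f)=f'(0)+\tau\nu(f).
$$

\begin{lemma}\label{lem:two}
(a) There is a polynomial $\chi=\xi_0u+\xi_1hy+\xi_2h^2y$, with coefficients continuous in $(\theta,\vartheta)\in[0,\infty)^2$, such that $\omega(\chi)=0$ and $\omega(D\chi)=-\tau$.

(b) For $\vartheta=\theta\ge0$, the numbers $E_k=\nu\{(1-D)^2h^k\}$, $k=2,3$, are not both zero.
\end{lemma}

\begin{proof}
Since $y^2=1-4h$,
$$
Dh^k=kh^ky,\qquad D(h^ky)=kh^k-(4k+2)h^{k+1}.
$$
Let $[i]=1+i\theta$, $t_i=i\theta[i]$ and $\psi_k=\prod_{i=0}^{k-1}(h+t_i)$. A tilde denotes the same quantity at $\vartheta$. By \eqref{eq:T},
$$
T_\theta h^k=\frac{\psi_k}{[1]\cdots[2k-1]},\qquad T_\theta(h^ky)=\frac{\psi_ky}{[1]\cdots[2k]}.
$$
Hence $\omega(\tilde\psi_k)=P_{2k-1}t_1\cdots t_{k-1}$ and $\omega(\tilde\psi_ky)=P_{2k}t_1\cdots t_{k-1}$. The polynomial $h\tilde\psi_k=\tilde\psi_{k+1}-\tilde t_k\tilde\psi_k$ has zero derivative at $u=0$. Dividing by $\tau$ thus gives, for $k\ge1$,
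\begin{align*}
X_k:=\nu(h\tilde\psi_k)&=k\,t_1\cdots t_{k-1}P_{2k-1}\,\frac{1+k(\theta+\vartheta)-k\theta\vartheta}{[2k][2k+1]},\\
Y_k:=\nu(h\tilde\psi_ky)&=k\,t_1\cdots t_{k-1}P_{2k}\,\frac{1+k(\theta+\vartheta)-(3k+2)\theta\vartheta}{[2k+1][2k+2]}.
\end{align*}
These formulas hold at $\tau=0$ by continuity. We use them together with
$$
h=\tilde\psi_1,\qquad h^2=\tilde\psi_2-\tilde t_1\tilde\psi_1,\qquad h^3=\tilde\psi_3-(\tilde t_1+\tilde t_2)\tilde\psi_2+\tilde t_1^{\,2}\tilde\psi_1.
$$

(a) For $k=1,2$, we have $P_1\omega(h^ky)-\omega\{D(h^ky)\}=\tau A_k$, where, with $d=6\theta^2+6\theta-4$,
$$
A_1=\frac{P_1(P_2-1)}{\tau}+6X_1=\frac{P_1(3+\theta-\vartheta d)}{[1][2][3]},\qquad
A_2=P_1Y_1-(2+10\tilde t_1)X_1+10X_2.
$$
Both are continuous. If $A_1=0$, then $d>0$ and $\vartheta=(3+\theta)/d$. Substituting this value gives
$$
A_2=\frac{4P_1(1+134\theta+252\theta^2+100\theta^3+57\theta^4+210\theta^5+170\theta^6+36\theta^7)}{d^3\,[2][4][5]}>0.
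$$
So $A_1^2+A_2^2$ never vanishes. Since $\omega(u)=1$ and $\omega(Du)=P_1$, we may take
$$
\chi=\frac{1}{A_1^2+A_2^2}\sum_{k=1}^2A_k\{h^ky-\omega(h^ky)\,u\}.
$$

(b) At $\vartheta=\theta$,
\begin{align*}
E_2&=5X_1-4Y_1-20(X_2-t_1X_1)=\frac{Q_2(\theta)}{[3][4][5]},\\
E_3&=10(X_2-t_1X_1)-6(Y_2-t_1Y_1)-42\{X_3-(t_1+t_2)X_2+t_1^2X_1\}=\frac{2t_1Q_3(\theta)}{[2]\cdots[7]},
\end{align*}
where
\begin{align*}
Q_2&=1-3\theta-45\theta^2-55\theta^3+50\theta^4+40\theta^5,\\
Q_3&=2+25\theta+69\theta^2-284\theta^3-2000\theta^4-4019\theta^5-1743\theta^6+3318\theta^7+2520\theta^8.
\end{align*}
By Descartes' rule of signs, each polynomial has at most two positive roots. At $\theta=0,\ 1/8,\ 1,\ 11/10$, the signs of $Q_2$ are $+,-,-,+$ and those of $Q_3$ are $+,+,-,-$. Thus the nonnegative roots of $Q_2$ lie in $(0,1/8)$ and $(1,11/10)$, while those of $Q_3$ lie in $(1/8,1)$ and $(11/10,\infty)$. Hence $E_3\ne0$ whenever $E_2=0$.
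\end{proof}

Return to general $p$. On the edge from vertex $i$ to vertex $j$, with $u=\alpha_j$, the operator $V_{\ba}$ acts as $(a_j-a_i)D$. Define
\begin{equation}\label{eq:g}
g_{\bgamma}(\balpha)=\xi_0\,\bgamma\trans\balpha+\sum_{k=1}^2\xi_k\sum_{i<j}(\gamma_j-\gamma_i)(\alpha_i\alpha_j)^k(\alpha_i-\alpha_j)\in\cP_5.
\end{equation}
On the same edge, $g_{\bgamma}$ equals $(\gamma_j-\gamma_i)\chi(u)$ plus a constant. Lemma~\ref{lem:two}(a) then gives
\begin{equation}\label{eq:edge1}
\frac{d}{du}\Big|_{u=0}r^{(1)}_{g_{\bgamma}}=(\gamma_j-\gamma_i)\{(b_j-b_i)\omega(\chi)-(\gamma_j-\gamma_i)\omega(D\chi)\}=\tau(\gamma_j-\gamma_i)^2.
\end{equation}
The right side does not involve $\bb$, so this test function isolates the error in the dispersion.

We also need a version divided by $\tau$. Since $P_1=1-\tau/(1+\theta)$, for $g=g_{\bbeta}$ we have
\begin{equation}\label{eq:Phi}
P_1V_{\bbeta}Sg-SV_{\bbeta}g=\tau\Phi_{\bbeta},\qquad\Phi_{\bbeta}:=V_{\bbeta}Ng-NV_{\bbeta}g-\frac{V_{\bbeta}Sg}{1+\theta}.
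\end{equation}
As in \eqref{eq:edge1}, the derivative of $\Phi_{\bbeta}$ along the edge at $u=0$ is $(\beta_j-\beta_i)^2$. This remains true at $\tau=0$ by continuity. If $\bb=\bbeta$ almost surely, then
\begin{equation}\label{eq:rhoPhi}
\rho_g(\bx;\vartheta,\bbeta/P_1)=(\tau/P_1)\,\E_G\Phi_{\bbeta}(\balpha(\bx)).
\end{equation}

\subsection{Expansion at a Vertex and Extrapolation}

Let $\Psi(\balpha;\bb,\bgamma)$ be a polynomial of degree at most $8$ in $\balpha$ and a quadratic form in $(\bb,\bgamma)$. Call it \textit{local} if, on each face, it depends on $\bb$ and $\bgamma$ only through the differences between their entries indexed by that face. By the basic properties above, $r^{(1)}_{g_{\bgamma}}$ and $\Phi_{\bgamma}$ are local. For fixed $f$, so is each term of $r^{(2)}_f$, also when $S$ is replaced by $I$ or $N$.

Fix a vertex $i$, and put $s=1-\alpha_i$ and $W(\ba)=\sum_{j}\alpha_j(a_j-a_i)^2$. The \textit{edge form} $\Psi_j$ is the derivative of $\Psi$ at vertex $i$ along the edge to vertex $j$.

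\begin{lemma}\label{lem:vertex}
If $\Psi$ is local, then $|\Psi-\sum_{j\ne i}\alpha_j\Psi_j|\le Cs\{W(\bb)+W(\bgamma)\}$, where $C$ depends only on $p$ and a bound on the coefficients of $\Psi$.
\end{lemma}

\begin{proof}
Shift the vectors so that $b_i=\gamma_i=0$, and expand $\Psi$ in the variables $\alpha_j,b_j,\gamma_j$, $j\ne i$. By locality, every monomial that contains $b_j$ or $\gamma_j$ is divisible by $\alpha_j$. So no monomial has degree zero in $\balpha$, and those of degree one sum to $\sum_j\alpha_j\Psi_j$. Let $z_j=\max(|b_j|,|\gamma_j|)$. Every other monomial is bounded either by $s\alpha_jz_j^2$, or by $\alpha_j\alpha_kz_jz_k\le s(\alpha_jz_j^2+\alpha_kz_k^2)$ with $j\ne k$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Given $R,r_0,\epsilon>0$, there is a finite set of polynomials in $\bx$ with the following property. For each $\bx_0$ with $\|\bx_0\|\le r_0$, some member $Q$ satisfies
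$$
\Big|\int_{\cX}\phi^2Q\,F(\balpha(\bx;U))\,d\bx-F(\balpha(\bx_0;U))\Big|\le\epsilon\|F\|\qquad\text{for all }\|U\|_F\le R,\ F\in\cP_8.
$$
\end{lemma}

\begin{proof}
Regard both terms as continuous functions on the compact set $\{(U,F):\|U\|_F\le R,\ \|F\|\le1\}$. Suppose that a finite signed measure $\zeta$ on this set annihilates the first term for every $Q$. The function $\bx\mapsto\int F(\balpha(\bx;U))\,d\zeta$ then vanishes on $\cX$. It is real analytic on $\real^q$, so it also vanishes at $\bx_0$. By the Hahn--Banach theorem, some $Q$ achieves error $\epsilon/2$ at $\bx_0$. By uniform continuity, the same $Q$ achieves error $\epsilon$ in a neighborhood of $\bx_0$. Finitely many such neighborhoods cover the ball.
\end{proof}

\subsection{Sampling Error}

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{a:design} hold and $G\in\cG(R)$. There is a random variable $Z_n$ such that $|\widehat L_l-L_l|\le Z_n(1+\|\bgamma\|)$ for all $l,\vartheta,\bgamma$, and
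$$
\Pr(Z_n>z)\le C/(nz^2)+C/\sqrt n\qquad\text{for all }z>0.
$$
Moreover, on an event $\{Z_n\le c\}$ the minimizers exist, $\|\widehat\bgamma_l\|\le C$, and
\begin{equation}\label{eq:min}
L_l(\widehat\vartheta_l,\widehat\bgamma_l)\le\widehat L_l(\widehat\vartheta_l,\widehat\bgamma_l)+CZ_n,\qquad
\widehat L_l(\widehat\vartheta_l,\widehat\bgamma_l)\le CZ_n\quad\text{if }\sigma_l=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bm\ell(\bx)$ be the vector of orthonormal tensor Legendre polynomials of coordinate degree at most $J$, set to zero outside $\cX$. Then $\|\bm\ell\|^2\le(J+1)^{2q}$. The matrix $\Gamma=n^{-1}\sum_i\bm\ell(\bx_i)\bm\ell(\bx_i)\trans$ satisfies $\E\Gamma\succeq\eta I$ and $\E\|\Gamma-\E\Gamma\|_F^2\le(J+1)^{4q}/n$. Hence $\Gamma\succeq\eta I/2$ with probability at least $1-C/\sqrt n$. Condition on such a design.

The function $\mu_F$ is bounded and holomorphic on a fixed complex neighborhood of $\cX$. Truncating its Chebyshev series leaves a remainder $e$ with $\sup_{\cX}|e|\le C\exp(-cJ)\le Cn^{-1/2}$. For $w\in L^2(\cX)$, put $a_i=n^{-1}(\int w\bm\ell)\trans\Gamma^{-1}\bm\ell(\bx_i)$. Then $\sum_ia_i^2\le2\|w\|_2^2/(\eta n)$, and
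$$
\int_{\cX}w(\widehat\mu_F-\mu_F)=\sum_ia_i\{\widehat F(\bsm_i)-\mu_F(\bx_i)\}+\sum_ia_ie(\bx_i)-\int_{\cX}we.
$$
This quantity has conditional second moment at most $C\|w\|_2^2/n$. Apply this to $w=\phi\,\bx^k$ and $w=\partial_l(\phi\,\bx^k)$, whose squared norms are summable against $1/k!$. Integration by parts produces no boundary term, because $\phi$ vanishes on the boundary. Thus $\|\widehat\mu_F-\mu_F\|_*$ and $\|\partial_l(\widehat\mu_F-\mu_F)\|_*$ have conditional second moments at most $C/n$. Let $Z_n$ be a large multiple of their maximum over $l$ and over a basis of $\cP_8$. The first two claims follow from the linearity of $\widehat\mu_F$ in $F$ and Markov's inequality.

When $Z_n$ is small, \eqref{eq:coercive} gives $\widehat L_l(\vartheta,\bgamma)\ge c\|\bgamma\|-C$, while $\widehat L_l(\vartheta,\0)\le C$. So minimizers exist and are bounded, which yields the first part of \eqref{eq:min}. The second part follows by comparison with $(\theta,\bbeta)$, where $L_l=0$.
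\end{proof}

\section{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\textit{Step 1: a combination of residuals that is positive near every vertex.} We claim that there is $s_0>0$ with the following property. For each $(\theta,\vartheta,\bgamma)$ there are $f\in\cP_6$ and $f^\circ\in\cP_5$, not depending on $\bb$, with $\|f\|\le C$ and $\|f^\circ\|\le C\|\bgamma\|$, such that $\Psi=r^{(2)}_f+r^{(1)}_{f^\circ}$ satisfies, for all $\bb\in\cH$ and every vertex $i$,
\begin{align}
\Psi(\balpha)&\ge c\{W(\bdelta)+|\tau|W(\bgamma)\}\qquad\text{when }s\le s_0,\label{eq:pos}\\
\|\Psi\|&\le C\{\|\bdelta\|^2+|\tau|\|\bgamma\|^2\}.\label{eq:size}
\end{align}
Here $\|\Psi\|$ is the norm of $\Psi$ as a polynomial in $\balpha$. When computing edge forms, we shift the vectors so that $b_i=\gamma_i=0$.

First suppose $|\tau|\le\tau_0$, where $\tau_0$ is small. By Lemma~\ref{lem:two}(b), continuity and compactness, there is $f=h+c_2h^2+c_3h^3$ with bounded coefficients whose restriction to an edge satisfies $\nu\{(1-D)^2f\}=\mathrm{sign}(\tau)$. Take $f^\circ=0$. Then
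$$
\Psi=V_{\bdelta}^2f+\tau\Xi,\qquad\Xi=V_{\bb}^2Nf-2V_{\bb}NV_{\bgamma}f+NV_{\bgamma}^2f,
$$
which gives \eqref{eq:size}. The edge form of $V_{\bdelta}^2f$ is $\delta_j^2$. Since $b_j=\gamma_j+\delta_j$, the edge form of $\tau\Xi$ is
$$
\tau\{\nu(f)b_j^2-2\nu(Df)b_j\gamma_j+\nu(D^2f)\gamma_j^2\}\ge|\tau|\big(\tfrac34\gamma_j^2-C\delta_j^2\big).
$$
Apply Lemma~\ref{lem:vertex} separately to $\Xi$ and to $V_{\bdelta}^2f$, viewing the latter as a quadratic form in $\bdelta$ alone. This gives
$$
\Psi\ge(1-C\tau_0-Cs)W(\bdelta)+\big(\tfrac34-Cs\big)|\tau|W(\bgamma).
$$
So \eqref{eq:pos} holds if $\tau_0$ and $s_0$ are small enough. Fix such a $\tau_0$.

Now suppose $|\tau|>\tau_0$. Take $f=h$ and $f^\circ=(\Lambda/\tau)g_{\bgamma}$. By \eqref{eq:edge1}, the edge form of $\Psi$ is
$$
P_1b_j^2-2\omega(Dh)b_j\gamma_j+\{\omega(D^2h)+\Lambda\}\gamma_j^2.
$$
As $P_1\ge1/(1+\bar\theta)$, this is at least $c(b_j^2+\gamma_j^2)$ for a large constant $\Lambda$. After decreasing $s_0$, Lemma~\ref{lem:vertex} gives $\Psi\ge c\{W(\bb)+W(\bgamma)\}$, which implies \eqref{eq:pos}. Also $\|\Psi\|\le C(\|\bb\|^2+\|\bgamma\|^2)$, which implies \eqref{eq:size} because $|\tau|>\tau_0$.

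\textit{Step 2: proof of \eqref{eq:main}.} Choose $r_0$ with $(p-1)e^{2R-\kappa r_0}\le s_0$, and let $\bx_0=r_0\bv$. By the gap condition, almost surely some coordinate of $\balpha(\bx_0;U)$ is at least $1-s_0$. All its coordinates are bounded below by a constant, so $W(\ba)\ge c\|\ba\|^2$ for $\ba\in\cH$. By \eqref{eq:pos},
$$
\Psi(\balpha(\bx_0;U))\ge c\{\|\bdelta\|^2+|\tau|\|\bgamma\|^2\}.
$$
The right sides of this bound and of \eqref{eq:size} are proportional. We may therefore apply Lemma~\ref{lem:transfer} with a small \textit{constant} $\epsilon$. It gives a weight $w=\phi^2Q$, from a fixed finite set and not depending on $U$, such that almost surely
$$
\int_{\cX}w\,\Psi(\balpha(\bx;U))\,d\bx\ge\frac c2\{\|\bdelta\|^2+|\tau|\|\bgamma\|^2\}.
$$
Take expectations, use \eqref{eq:r1} and \eqref{eq:r2}, and integrate by parts:
$$
\frac c2\{\E_G\|\bdelta\|^2+|\tau|\|\bgamma\|^2\}\le-\int_{\cX}(\partial_lw)\,\rho_f+\int_{\cX}w\,\rho_{f^\circ-V_{\bgamma}f}.
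$$
Both $w$ and $\partial_lw$ are polynomial multiples of $\phi$. By \eqref{eq:weak}, the right side is at most $C(1+\|\bgamma\|)L(\vartheta,\bgamma)$.

\textit{Step 3: proof of \eqref{eq:linear}.} Let $\bb=\bbeta$ almost surely. Then $L(\theta,\bbeta)=0$ by \eqref{eq:r1}. The edge forms of $\Phi_{\bbeta}$ are $(\beta_j-\beta_i)^2$, and $\|\Phi_{\bbeta}\|\le C\|\bbeta\|^2$. By Lemma~\ref{lem:vertex}, $\Phi_{\bbeta}\ge W(\bbeta)/2$ when $s$ is small. Arguing as in Step 2, we find a weight $w$ from a fixed finite set with $\int w\,\E_G\Phi_{\bbeta}\ge c\|\bbeta\|^2$. Now \eqref{eq:rhoPhi}, \eqref{eq:weak} and \eqref{eq:scale} give
$$
|\tau|\|\bbeta\|^2\le C\|\bbeta\|\,L(\vartheta,\bbeta/P_1)\le C\|\bbeta\|\,L(\vartheta,\bgamma).
$$
Hence $|\tau|\|\bbeta\|\le CL(\vartheta,\bgamma)$. Finally, $\|\bgamma-\bbeta\|\le\|\bgamma-\bbeta/P_1\|+|\tau|\|\bbeta\|$, and \eqref{eq:scale} completes the proof.
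\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event $Z_n\le c\min(1,\lambda)$, with $c$ small. By Lemma~\ref{lem:noise}, it has the stated probability. Since $\E_G\|\bb_l-\bgamma\|^2\ge\sigma_l^2$ for every $\bgamma$, and $\|\widehat\bgamma_l\|\le C$, the bounds \eqref{eq:main} and \eqref{eq:min} give $\widehat L_l(\widehat\vartheta_l,\widehat\bgamma_l)\ge\sigma_l^2/C-\lambda$. This proves (a), after enlarging $C$. If $\bb_l=\bbeta$ almost surely, \eqref{eq:min} and \eqref{eq:linear} show that $\widehat L_l(\widehat\vartheta_l,\widehat\bgamma_l)$ and $\|\widehat\bgamma_l-\bbeta\|$ are both at most $CZ_n\le\lambda$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a unit vector $\ba\in\cH$. Let $U_t$ have row $l$ equal to $2\kappa(\be_1-\1/p)+t\ba$, with the intercept and all other rows zero. For $|t|\le\kappa/2$, all mixtures of these atoms lie in $\cG(R,\kappa)$. Let $\pi_t$ be the density of $(\bx,\bp)$ under $U_t$. The Dirichlet parameters are smooth in $t$ and bounded away from zero. So, for $|t|\le t_0$ and $k=1,2$,
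$$
|\partial_t^k\pi_t|\le C\Big(1+\sum_j|\log p_j|\Big)^2\Big(\prod_jp_j^{-Ct_0}\Big)\pi_0,
$$
where constants may now depend on $\theta$. For small $t_0$, the factor multiplying $\pi_0$ is square integrable under $\pi_0$. Taylor's formula then gives
$$
\chi^2(\pi_t,\pi_0)\le Ct^2,\qquad\chi^2\{(\pi_t+\pi_{-t})/2,\pi_0\}\le Ct^4.
$$
The two-atom mixture has $\sigma_l=t$. Take $t=cn^{-1/4}$ in the second bound and $t=2cn^{-1/2}$ in the first. For small $c$, the laws of the $n$ observations are within total variation distance $1/2$ in both cases. Le Cam's two-point argument gives (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Constants may now depend on $G$. We already know that $\bb=\bgamma$ almost surely implies $L(\theta,\bgamma)=0$. Conversely, suppose $L(\vartheta,\bgamma)=0$. By analyticity, all residuals vanish on $\real^q$. Let $\bx=x_l\be_l$ with $x_l\to\infty$. The composition of cluster $k$ converges to a point $\balpha^{[k]}_\infty$, whose support $I_k$ is the set of indices at which its slope $\bb^{[k]}$ is maximal.

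\textit{Step 1: $\bgamma$ is constant on each $I_k$.} Take the limit in \eqref{eq:cov} with $\ba=\bgamma$. The covariances with $\bb^{[k]}$ tend to zero, since $\bb^{[k]}$ is constant on $I_k$. Hence $\Var_{\balpha^{[k]}_\infty}(\bgamma)=0$ for every $k$. Denote the value of $\bgamma$ on $I_k$ by $\gamma^{[k]}$.

\textit{Step 2: if $\bgamma\ne\0$, then $\tau=0$.} Merge the taxa that have equal entries of $\bgamma$; at least two groups remain. Let $\bar g$ be the polynomial \eqref{eq:g} evaluated at the merged composition. Fix $k$, and let $H_k=\{j:\gamma_j=\gamma^{[k]}\}\supset I_k$. On the face $H_k$, the function $\bar g$ is constant, so $r^{(1)}_{\bar g}$ vanishes there. For cluster $k$ we can therefore write
$$
r^{(1)}_{\bar g}(\balpha)=\sum_{j\notin H_k}\alpha_j\,r_j(\balpha)
$$
with polynomials $r_j$. The value $r_j(\balpha^{[k]}_\infty)$ is the derivative of the left side at $\balpha^{[k]}_\infty$ along the segment to vertex $j$. This segment lies in the face $I_k\cup\{j\}$, where $\bar g$ equals $(\gamma_j-\gamma^{[k]})\chi(\alpha_j)$ plus a constant. Both $\bb^{[k]}$ and $\bgamma$ are constant on $I_k$, so on this face all operators act on functions of $\alpha_j$ as they do for two taxa. The calculation \eqref{eq:edge1} gives $r_j(\balpha^{[k]}_\infty)=\tau(\gamma_j-\gamma^{[k]})^2$. If $\tau\ne0$, every cluster thus contributes to $\rho_{\bar g}$ with the strict sign of $\tau$ for large $x_l$. This contradicts $\rho_{\bar g}=0$.

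\textit{Step 3: $\bb^{[k]}=\bgamma$ for all $k$.} If $\tau=0$, then $r^{(2)}_h=V_{\bdelta}^2h$. If $\bgamma=\0$, then $r^{(2)}_h=P_1V_{\bdelta}^2h$. In either case, \eqref{eq:r2} shows that $\E_GV_{\bdelta}^2h(\balpha(\bx))=0$ for all $\bx$. Direct differentiation gives
$$
V_{\bdelta}^2h=\|\balpha\|^2\Var_{\balpha}(\bdelta)-2\sum_j\alpha_j^2(\delta_j-\bar\delta)^2,\qquad\bar\delta=\bdelta\trans\balpha.
$$
For cluster $k$, Step 1 lets us shift $\bdelta$ so that it vanishes on $I_k$. Put $s=\sum_{j\notin I_k}\alpha_j$ and $W=\sum_j\alpha_j\delta_j^2$. By the Cauchy--Schwarz inequality, $\bar\delta^2\le sW$. It follows that $\Var_{\balpha}(\bdelta)\ge(1-s)W$ and $\sum_j\alpha_j^2(\delta_j-\bar\delta)^2\le\bar\delta^2+s\Var_{\balpha}(\bdelta)\le2sW$. Therefore
$$
V_{\bdelta}^2h\ge\{(1-s)/p-4s\}\,W.
$$
For large $x_l$, the factor in braces is positive for all of the finitely many clusters. So $W=0$ for each of them. Thus $\bb^{[k]}-\bgamma$ is a constant vector in $\cH$, and hence zero.

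\textit{Step 4: consistency.} If $\sigma_l>0$, then $L$ has no zero. By continuity and \eqref{eq:coercive}, $\inf L>0$. Lemma~\ref{lem:noise} then shows that the covariate is declared heterogeneous with probability tending to one.

Now let $\bb=\bbeta$ almost surely. We show that $\|\bgamma-\bbeta\|\le CL(\vartheta,\bgamma)$. For $\bbeta=\0$, this is \eqref{eq:scale}. Otherwise, build $\bar g$ from $\bbeta$ as in Step 2, and let $\bar\Phi$ be given by \eqref{eq:Phi} with $g=\bar g$. The argument of Step 2 applies to $\bar\Phi$, with coefficients $(\beta_j-\max_i\beta_i)^2>0$. Thus $\E_G\bar\Phi(\balpha(\bx))>0$ for large $x_l$. By analyticity, $\|\E_G\bar\Phi\|_*>0$ for every $\vartheta\in[0,\bar\theta]$, and by continuity this norm is bounded below. Identity \eqref{eq:rhoPhi} also holds for $\bar g$ and $\bar\Phi$. Together with \eqref{eq:scale}, it gives $|\tau|\le CL(\vartheta,\bgamma)$, and then $\|\bgamma-\bbeta\|\le CL(\vartheta,\bgamma)$.

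By \eqref{eq:min}, both $\widehat L_l(\widehat\vartheta_l,\widehat\bgamma_l)$ and $\|\widehat\bgamma_l-\bbeta\|$ are $O_p(n^{-1/2})$. The conditions on $\lambda$ give the correct label with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Fix a unit vector $\ba\in\cH$ and an integer $k\ge2$ with $(2k+2)\epsilon>1$. Let $\pi(z)$ be the vector of count probabilities at the mean composition $\mathrm{softmax}(z\ba)$. For any polynomial $f$, the function $V_{\ba}f$ vanishes on the faces where $\ba$ is maximal or minimal, and $\mathrm{softmax}(z\ba)$ approaches these faces exponentially fast as $z\to\pm\infty$. Hence all derivatives of $\pi$ decay exponentially, and the vector $\Pi=(\pi'',\dots,\pi^{(k)})$ integrates to zero over $\real$.

The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. Apply this to $\Pi(z)/\varphi(z)$, where $z$ has a positive density $\varphi$, and renormalize the weights. We obtain a finitely supported law $\zeta$ with $\int\Pi\,d\zeta=0$.

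Let the intercept be $z\ba$ with $z\sim\zeta$. Let the slope be $\0$ under $G_0$, and $\pm t\ba$ with an independent fair sign under $G_n$, so that $\sigma_1=t$. By Taylor's formula, the conditional count probabilities of the two models differ by $O(t^{k+1})$, uniformly in $x$. They are bounded below, so $\chi^2=O(t^{2k+2})$. For $t=n^{-\epsilon}$, this is $o(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disp}]
Let $\pi_{a,\theta,b}(m,x)$ be the conditional probability of $m$ reads from the first taxon. Let $\pi_b$ be its average over the uniform law of $(a,\theta)$ on the rectangle. For a continuous function $\zeta(a,\theta)$ with mean zero, let $\pi[\zeta]$ be the average of $\zeta\,\pi_{a,\theta,1}$. We claim that the functions $\pi[\zeta]$ are dense in
$$
\mathcal E=\Big\{w\in L^2(\{0,\dots,M\}\times[-1,1]):\ \sum_mw(m,x)=0\Big\}.
$$

Suppose that $w\in\mathcal E$ is orthogonal to all of them. Write $\sum_mw(m,x)\binom Mmu^m(1-u)^{M-m}=\sum_{k=0}^Mw_k(x)u^k$. Then
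$$
\sum_{k}\int_{-1}^1w_k(x)\,(T_\theta u^k)\{\mathrm{expit}(a+x)\}\,dx
$$
is constant on the rectangle. It is analytic in $a\in\real$ and rational in $\theta$, so it is constant identically. Let $k$ be the largest index with $w_k\ne0$, and suppose $k\ge1$. If $k\ge2$, take the residue at $\theta=-1/(k-1)$. By \eqref{eq:T}, only the $k$th term has a pole there. If $k=1$, differentiate in $a$. In both cases we get
$$
\int_{-1}^1w_k(x)\,\psi\{\mathrm{expit}(a+x)\}\,dx=0\qquad\text{for all }a\in\real,
$$
where $\psi(u)=\prod_{i=0}^{k-1}\{u-i/(k-1)\}$ or $\psi(u)=u(1-u)$, respectively. Since $\psi(0)=\psi(1)=0$, the function $\psi\circ\mathrm{expit}$ decays exponentially. Its Fourier transform is therefore analytic, and it is not identically zero. This forces $w_k=0$, a contradiction. So $w(m,x)$ does not depend on $m$, and hence $w=0$. The claim follows.

Given $\epsilon>0$, choose $\zeta_1$ and $\zeta_2$ so that, at $b=1$, the functions $\partial_b\pi_b+\pi[\zeta_1]$ and $\frac12\partial_b^2\pi_b+\pi[\zeta_2]$ have norm at most $\epsilon$. The model with slope $1+t$ and mixing density $1+t\zeta_1$ differs from $\pi_1$ by at most $\epsilon t+O(t^2)$ in $L^2$. The model with slopes $1\pm t$ and mixing density $1+t^2\zeta_2$ differs from $\pi_1$ by at most $\epsilon t^2+O(t^4)$. Take $t=zn^{-1/2}$ and $t=zn^{-1/4}$, respectively. Since $\pi_1$ is bounded below, in both cases $\limsup_n n\chi^2\le C\epsilon^2(z^2+z^4)$, with $C$ independent of $\epsilon$. A small $\epsilon$ makes the total variation distances less than $0.02$ for large $n$. Finally, for each such $n$, a fine enough discretization of the three mixing laws gives finite mixtures with the stated property.
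\end{proof}

\end{document}
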